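# Counting and Sampling Constrained Corpora with Polylogarithmic Dependence on the Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal studies of learnability need corpora, drawn from a probabilistic finite automaton, in which a chosen event occurs a prescribed number of times. The binning-semiring sampler of Snæbjarnarson et al. (2026) draws $K$ strings with $N$ occurrences using $O((|Q|^3+K)N\log N)$ operations beyond writing the output. We reduce this overhead to a polynomial in $\log K$, $\log N$ and the size of the automaton, for any fixed number of simultaneous counts. The sampler is exact, needs no connectivity or aperiodicity assumption, and can produce any string of the corpus without generating the others. It rests on a deterministic polynomial-time algorithm that computes the probability of a count vector, written in binary, to any requested number of significant digits.

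## 1 Introduction

To measure how the frequency of a pattern affects what a language model learns, one must be able to set that frequency. Snæbjarnarson et al. (2026) do so with a probabilistic finite automaton (PFA). They draw $K$ independent paths conditioned on a set of transitions being used exactly $N$ times in total. Their sampler (Theorems 4.3–4.5 and App. F.2 there) tabulates the probability of every count up to $N$. With the fast Fourier transform it takes
$$O\big((|Q|^3+K)\,N\log N+K\ell\big)$$
arithmetic operations, where $Q$ is the state set and $\ell$ bounds the path length. This is more than quadratic when $N$ is proportional to $K$, and exponential in the number of digits of $N$.

We show that this dependence can be removed. Fix the number $d$ of events counted simultaneously, and let $s$ be the size of the automaton plus the number of digits of $K$ and of the targets. Our main result, Theorem 4.3, has three parts.

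1. The probability of the constraint can be computed deterministically to relative error $2^{-p}$ in time $\mathrm{poly}(s,p)$.
2. Any path of an exactly distributed corpus can be produced on demand, in expected time $\mathrm{poly}(s)$ plus a constant per symbol.
3. The whole corpus can be produced in expected time $\mathrm{poly}(s)$ plus a constant per symbol.

The constant per symbol is independent of the automaton, the targets and $d$.

Linear-time sampling is known for a fixed context-free specification with one size constraint (Bodini and Durand, 2026). Here the automaton is part of the input, and the counts may be in any proportions. In this setting, deciding whether the probability is nonzero was known to take polynomial time (Kopczyński and To, 2010), and computing its bits was known to lie in the counting hierarchy (Haase et al., 2016). We know of no earlier polynomial-time approximation of its value. Under standard complexity assumptions, bounds this uniform do not hold for grammars (Proposition 4.4). Further related work is in App. B.

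A small example shows the difficulty. Let a PFA choose evenly between two branches. The first repeats $\mathtt{aa}$, continuing with probability $0.81$. The second repeats $\mathtt a$, continuing with probability $0.1$. For odd $N$, the string $\mathtt a^N$ has probability $0.45\cdot10^{-N}$. The usual way to reach a rare count is to *tilt* the weights by a factor $e^\theta$ per occurrence. But the first branch diverges once $e^\theta\ge1/0.9$, so the target stays exponentially rare under every admissible tilt. In general there are exponentially many combinations of branches, and the constraint may also forbid parts of a strongly connected component. We reduce all of them to polynomially many subgraphs, each with a suitable tilt (§3). Sampling then follows by bisection (§4).

## 2 Preliminaries

**Basics.** Let $\mathbb N_0=\{0,1,\dots\}$ and $[k]=\{1,\dots,k\}$. Logarithms are natural. The notation $\mathrm{poly}(\cdot)$ stands for a polynomial that depends only on the fixed dimension. A *component* is a strongly connected component, possibly a single state.

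**Probabilistic Automata.** A PFA has initial, transition and final weights, which we take to be rational. It need not be deterministic. An **event function** $\phi$ attaches a vector in $\mathbb N_0^d$ to each of these weights, and $|\pi|_\phi$ is the sum of the vectors along a path $\pi$. A **corpus** $P=(\pi_1,\dots,\pi_K)$ consists of $K$ independent random paths. Its count is $|P|_\phi=\sum_k|\pi_k|_\phi$ and its length is $L=\sum_k(|\pi_k|+1)$.

**Counting Graphs.** A **counting graph** of dimension $D$ is a directed multigraph with a source $q_\iota$ and a sink $q_f$. Each edge $e$ has a rational weight $w_e>0$ and a label $\phi(e)\in\mathbb N_0^D$. The weight matrix $M_0$ of the zero-label edges must have spectral radius below $1$.

Along a walk, weights multiply and labels add. Let $W_{qq'}(N)$ be the total weight of the walks from $q$ to $q'$ with label $N$. A **target walk** goes from $q_\iota$ to $q_f$ and has label $N$. We write
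$$W=W_{q_\iota q_f}(N),\qquad T=\|N\|_1 .$$
If $W>0$, a **random target walk** equals $\pi$ with probability $w(\pi)/W$.

**Cost Model.** The input size $s$ counts weights, $K$ and $N$ in binary, and labels in unary. We use a word RAM in which a word holds a memory address and a uniformly random word costs one step. Arithmetic on longer numbers is charged by its bit cost. Approximations are floating-point numbers with exponents in binary.

## 3 Counting Under Event Constraints

By a routine reduction (App. C.1), we may assume in §§3.1–3.2 that every label is a unit vector, that $T\ge1$, and that $W>0$. Every target walk then has length $T$. Let the graph $G$ have $n$ states and $m$ edges, with weights in $[2^{-b},2^b]$.

### 3.1 The Unfolded Graph

A target walk may enter a component although no target walk can explore all of it. We remove this obstruction by unfolding $G$. Set
$$\Delta=m^D,\qquad \Gamma=n^{D+1}(m^2\Delta+1),\qquad J=4Dn^D,\qquad r=4J^D\Gamma .$$
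For $\xi\in\mathbb R^D\setminus\{0\}$, Dirichlet's approximation theorem gives $k\in[J^D]$ and $v\in\mathbb Z^D$ with
$$\big\|\,k\xi/\|\xi\|_\infty-v\,\big\|_\infty<1/J. \tag{1}$$
Let $v(\xi)$ be the lexicographically first such $v$.

**Definition (Unfolded Graph).** A state of $\widehat G$ is a triple $(q,\mathbf v,\xi)$. Here $q$ is a state of $G$, $\mathbf v$ is a list of integer vectors with span $V$, and $\xi\in V^\perp$. The initial state is $(q_\iota,\emptyset,0)$.

For each edge $e\colon q\to q'$ of $G$, put $\xi'=\xi+\mathrm{proj}_{V^\perp}\phi(e)$. The state $(q,\mathbf v,\xi)$ has one outgoing copy of $e$, with the same weight and label. This copy leads to

- $(q',\mathbf v,\xi')$ if $\|\xi'\|_\infty\le r$;
- $(q',(\mathbf v,v(\xi')),0)$ otherwise, in which case it is a **reset**.

Only reachable states are kept.

Every walk of $G$ from $q_\iota$ has a unique **lift** to $\widehat G$.

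**Lemma 3.1 (Saturation).** *The graph $\widehat G$ can be built in time $\mathrm{poly}(s)$. Let $\pi$ be a target walk. Then there is a target walk that uses every edge of $G$ having a copy inside a component of $\widehat G$ visited by the lift of $\pi$.*

*Proof.* See App. C.2. ∎

### 3.2 Tilting the Weights

For a set $F$ of edges of $G$ or $\widehat G$, and for $\theta\in\mathbb R^D$, define
$$Z_F(\theta)=\sum_\omega w(\omega)\,e^{\theta\cdot(\phi(\omega)-N)} .$$
The sum runs over all walks of length $T$ in $F$, with any endpoints and any label.

**Lemma 3.2 (Tight Tilt).** *There is $R=\mathrm{poly}(s)$ with the following property. If $F$ is the set of edges used by a target walk, then some $\theta\in[-R,R]^D$ satisfies $Z_F(\theta)\le e^RW$.*

*Proof.* See App. C.3. ∎

In words, the Chernoff bound on $F$ exceeds $W$ by only polynomially many digits. The tilt depends on $F$, and there may be exponentially many sets $F$. The next theorem shows that polynomially many tilts account for every target walk exactly once.

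**Theorem 3.3 (Signed Decomposition).** *In time $\mathrm{poly}(s)$ one can compute a list of signs $\varepsilon_i$, induced subgraphs $G_i$ of $\widehat G$ containing its initial state, and rational vectors $\theta_i$, such that:*

1. *$W=\sum_i\varepsilon_iW_i$, where $W_i$ is the weight of the target walks whose lifts stay in $G_i$;*
2. *$\|\theta_i\|_\infty\le\mathrm{poly}(s)$ and $e^{-\theta_i\cdot N}\le2^{\mathrm{poly}(s)}W$;*
3. *the matrix of $G_i$ with edge weights $w_ee^{\theta_i\cdot\phi(e)}$ has spectral radius at most $e^{-1/T}$.*

*Proof.* See App. C.4. ∎

### 3.3 Extracting a Coefficient

Each $e^{\theta_i\cdot N}W_i$ is a Fourier coefficient of a rational function. By item 2, it suffices to compute it with small *additive* error. The following tool does this.

**Lemma 3.4 (Quadrature).** *Fix $D$. Let $f,g\in\mathbb C[z_1,\dots,z_D]$ have degree at most $s$ and coefficients of modulus at most $2^s$, computable to error $2^{-p}$ in time $\mathrm{poly}(s,p)$. Suppose that $|g|\ge2^{-s}$ on the unit torus and that $N\in\mathbb N_0^D\setminus\{0\}$ has entries at most $2^s$. Then*
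$$\int_{[0,1]^D}\frac fg\big(e^{2\pi\mathrm it_1},\dots,e^{2\pi\mathrm it_D}\big)\,e^{-2\pi\mathrm iN\cdot t}\,dt \tag{2}$$
*can be computed to additive error $2^{-s}$ in time $\mathrm{poly}(s)$.*

*Proof.* See App. D. ∎

**Theorem 3.5 (Counting).** *Fix $D$. Given any counting graph of dimension $D$, a target $N$ and an integer $p\ge1$, one can deterministically compute $\widetilde W$ with $|\widetilde W-W|\le2^{-p}W$ in time $\mathrm{poly}(s,p)$.*

*Proof.* See App. C.5. ∎

## 4 Sampling Under Event Constraints

### 4.1 Sampling a Walk

We return to general counting graphs of fixed dimension with $W>0$.

**Lemma 4.1 (Sampling a Statistic).** *Let $\chi$ be a second labeling of the edges, of fixed dimension, that vanishes wherever $\phi$ does. For a random target walk $\pi$, the value $\chi(\pi)$ can be sampled exactly in expected time $\mathrm{poly}(s)$, where $s$ includes $\chi$ in unary.*

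*Proof.* See App. C.6. ∎

A walk with label $N\neq0$ factors uniquely as $\alpha e\beta$, where the **middle edge** $e$ satisfies
$$\|\phi(\alpha)\|_1\le\lfloor\|N\|_1/2\rfloor<\|\phi(\alpha)\|_1+\|\phi(e)\|_1. \tag{3}$$
Algorithm 1 splits at middle edges until the label has norm at most a threshold $\tau=\mathrm{poly}(s)$. Below the threshold it uses tables, as Snæbjarnarson et al. do.

**Algorithm 1.**
```
def SampleWalk(q, q', N):
  if |N|_1 <= tau:
    emit a walk from q to q' with label N, using the tables
  else:
    draw the middle edge e: u -> u' and N' = phi(alpha)  # Lemma 4.1
    SampleWalk(q, u, N')
    emit e
    SampleWalk(u', q', N - N' - phi(e))
```

**Theorem 4.2 (Sampling a Walk).** *Algorithm 1 emits a random target walk $\pi$ in expected time $\mathrm{poly}(s)+O(\mathbb E|\pi|)$. The implied constant is absolute.*

*Proof.* See App. C.7. ∎

### 4.2 Sampling a Corpus

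**Theorem 4.3 (Constrained Corpora).** *Fix $d$. The input, of size $s$, is a PFA, an event function with values in $\mathbb N_0^d$, and $K\ge1$ and $N\in\mathbb N_0^d$ in binary.*

*(a) The probability $\mathbb P(|P|_\phi=N)$ can be computed deterministically to relative error $2^{-p}$ in time $\mathrm{poly}(s,p)$.*

*If this probability is positive, let $P$ be distributed conditionally on $|P|_\phi=N$.*

*(b) Adaptive queries $k\in[K]$ can be answered with the paths $\pi_k$ of a single exact sample of $P$. Given the earlier answers, a query takes expected time $\mathrm{poly}(s)+O(\mathbb E|\pi_k|)$.*

*(c) An exact sample of $P$ can be written out in expected time $\mathrm{poly}(s)+O(\mathbb EL)$.*

*The implied constants are absolute. Parts (a) and (c) also hold when any of the $d$ equalities is replaced by $\le$ or $\ge$.*

*Proof.* See App. C.8. ∎

**Other interventions.** The theorem directly covers the exact-count and at-least-$N$ interventions of Snæbjarnarson et al. Their at-least-once intervention fixes the number of strings containing an event. To obtain it, add a bit to the state that records whether the event has occurred, and count that bit at the final weight. Any fixed number of interventions can be combined. For instance, one can vary the frequency of a symbol while holding both the number of strings and the number of tokens fixed.

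**Richer models.** The restrictions in Theorem 4.3 cannot simply be dropped.

**Proposition 4.4 (Hardness).** *Let $K=1$. Deciding whether $\mathbb P(|P|_\phi=N)>0$ is NP-hard in each of the following cases:*

1. *$d$ is part of the input;*
2. *$d=1$ and the event values are written in binary;*
3. *$d=1$ and the PFA is replaced by a probabilistic context-free grammar.*

*Moreover, part (c) for grammars with $d=2$ would refute the randomized Strong Exponential Time Hypothesis (SETH).*

*Proof.* See App. C.9. ∎

## 5 Conclusion

For finite automata, imposing a fixed number of exact counts costs only an additive term polynomial in the description of the problem. The same polynomial scale suffices to compute the probability of the constraint and to access individual strings of a corpus too large to store. The main step is the signed decomposition, which turns a problem of relative error into polynomially many problems of additive error. Lowering the degree of the polynomial is the natural next question.

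## A Limitations

The degree of $\mathrm{poly}(s)$ is large and grows quickly with $d$. The gain therefore appears when $K$ and $N$ are large relative to the automaton. For small targets the binning-semiring sampler is faster, and we report no experiments. Event values must be written in unary. This includes the $0/1$ events in all experiments of Snæbjarnarson et al., and Proposition 4.4 shows that some such restriction is needed.

## B Related Work

Bernardi and Giménez (2012) sample words of a given length from a regular language in linear time by divide and conquer. Algorithm 1 follows their plan, with adaptive precision as in Denise and Zimmermann (1999). With one constraint, the required weights come from matrix powers. A corpus already has two constraints, $K$ and $N$, and Theorem 3.5 replaces matrix powering.

Bodini and Ponty (2010) impose exact frequencies of $k$ letters on words of length about $n$ in expected time $O(n^{1+k/2})$, under connectivity hypotheses. Sportiello (2021) obtains linear time for irreducible context-free specifications, and Bodini and Durand (2026) for all of them. The latter also sample a summary of the object in polylogarithmic time. These bounds treat the specification as fixed. Theorem 4.3(b) provides local access in the sense of Biswas et al. (2020).

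On the counting side, Haase et al. (2016) use the BEST theorem to place exact versions of our problem in the counting hierarchy. Chen et al. (2026, App. A) combine tilting with Fourier inversion to count knapsack solutions with a fixed number of distinct weights.

Several of our tools are borrowed. Replacing a long vector by a short one that satisfies the same small integer relations is an idea of Frank and Tardos (1987). The rounding in App. C.3 is the proximity argument of Cook et al. (1986). Inclusion–exclusion through Euler characteristics appears in Naiman and Wynn (1992). App. D is an effective version of analytic parametrization (Yomdin, 2008; Binyamini and Novikov, 2019), built on cylindrical decomposition (Collins, 1975). We include it to keep the proof self-contained. Our contribution is Theorem 3.3 and the counting and sampling results derived from it.

## C Proofs

### C.1 Standard Facts and the Reduction to Unit Labels

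We use three known results.

**(F1)** Over a fixed alphabet, one can decide in polynomial time whether a given nondeterministic finite automaton accepts a word whose letter counts equal a given vector written in binary (Kopczyński and To, 2010).

**(F2)** A convex function on $\mathbb R^D$ that can be evaluated to any precision in polynomial time can be minimized over a rational box, to additive error $1$, in polynomial time (Grötschel et al., 1988, §4.3).

**(F3)** Let an integer matrix have all minors at most $\Delta\ge1$ in absolute value. Every real vector $x$ in its kernel can be written as $\sum_i\lambda_ig_i$, with $\lambda_i>0$ and at most as many terms as the dimension of the kernel. Each $g_i$ is an integer kernel vector with $\|g_i\|_\infty\le\Delta$, and each nonzero entry of $g_i$ has the sign of the corresponding entry of $x$. This follows from Carathéodory's theorem and Cramer's rule (see Cook et al., 1986).

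**Reduction.** Subdivide every edge with a nonzero label into edges with unit labels. Let $M_j$ be the weight matrix of the edges labeled by the $j$th unit vector, and let $M_0^*=(I-M_0)^{-1}$. The nonnegative matrices $M_0^*M_j$ define a graph with unit labels and size $\mathrm{poly}(s)$. Its weights $W'$ satisfy
$$W_{q_\iota q_f}(N)=\sum_qW'_{q_\iota q}(N)\,(M_0^*)_{qq_f}.$$
All terms are nonnegative, so relative approximations of the $W'_{q_\iota q}(N)$ suffice. The case $T=0$ is trivial, and (F1) detects the case $W=0$.

**Notation.** For a graph with unit labels, let $\partial$ be the signed state–edge incidence matrix and $\Phi$ the $D\times m$ matrix of labels. Let $A$ be $\partial$ stacked on $\Phi$. Since $\partial$ is totally unimodular, expansion along the rows of $\Phi$ bounds every minor of $A$ by $\Delta=m^D$. The same bound holds for $[A\mid-I]$.

### C.2 Proof of Lemma 3.1

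**Size.** By (1), $\|v(\xi)\|_\infty\le J^D$ and $v(\xi)\cdot\xi/\|\xi\|_\infty\ge1-D/J>0$. At a reset $\xi'\perp V$, so $v(\xi')\notin V$. Each list is therefore linearly independent, and there are polynomially many lists.

The vector $\xi$ is the projection onto $V^\perp$ of an integer vector. Its coordinates are thus multiples of the reciprocal of the Gram determinant of $\mathbf v$. That determinant is polynomially bounded and $\|\xi\|_\infty\le r$. So $\widehat G$ has polynomial size and can be built by graph search.

**Heavy edges.** Let $y$ be the edge-count vector of $\pi$, and put
$$H=\{e:y_e>m\Delta\},\qquad U=\{\Phi g: g\in\mathbb R^m,\ \partial g=0,\ \operatorname{supp}g\subseteq H\}.$$
The space $U$ is spanned by the labels of signed cycles, which are integer vectors of $\ell_1$-norm at most $n$. By Cramer's rule, $U^\perp$ is spanned by integer vectors $a$ with $\|a\|_\infty\le n^D$. Fix such an $a$.

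The edges of any segment of $\pi$ decompose into one simple path and some simple cycles. A cycle inside $H$ has its label in $U$. At most $m^2\Delta$ of the cycles contain an edge outside $H$. Hence the label $c$ of the segment satisfies
$$|a\cdot c|\le n^D\cdot n\,(m^2\Delta+1)=\Gamma .$$

**The inclusion $V\subseteq U$ holds along the lift.** It holds initially. Suppose it holds just before a reset. Then $\xi'=c-\mathrm{proj}_Vc$, where $c$ is the label of the segment since the previous reset or the start. So $a\cdot\xi'=a\cdot c$, and (1) gives
$$|a\cdot v(\xi')|\le\frac{J^D\Gamma}{r}+\frac{Dn^D}{J}=\frac12 .$$
The left side is an integer, so it is $0$. This holds for all the spanning vectors $a$, so $v(\xi')\in U$.

**The new walk.** Let $F_0$ be the set of edges in the statement. An edge inside a visited component lies on a closed walk in that component. Such a walk contains no reset and returns to the same $\xi$. Its label therefore lies in $V\subseteq U$. Projecting these closed walks to $G$ and adding their edge counts gives $g\ge0$ with $\partial g=0$, support $F_0$ and $\Phi g\in U$.

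By the definition of $U$, some $g'$ supported on $H$ satisfies $A(g-g')=0$. Apply (F3) to $g-g'$, and let $\bar g=\sum_ig_i$. Then $\bar g$ is an integer vector in $\ker A$, it has the same signs as $g-g'$, and $\|\bar g\|_\infty\le m\Delta$.

On $H$ we have $y+\bar g\ge1$. Outside $H$, the vector $\bar g$ has the signs of $g$. So $y+\bar g$ is a nonnegative integer vector with support $\operatorname{supp}y\cup F_0$, and $A(y+\bar g)=Ay$. This support is connected, because the projection of each visited component meets $\pi$. By Euler's theorem, $y+\bar g$ is the edge-count vector of a target walk. ∎

### C.3 Proof of Lemma 3.2

Let $\pi$ be a target walk with edge set $F$ and edge-count vector $y$. Restrict all vectors, and the columns of $A$, to $F$. For $x\ge0$, let $x_q$ be the sum of $x_e$ over the edges leaving $q$, and define
$$h(x)=\sum_ex_e\log w_e+\sum_qx_q\log x_q-\sum_ex_e\log x_e .$$
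This function is continuous and concave. For integer $x$ with $\|x\|_1=T$, the standard entropy bounds on multinomial coefficients give
$$(T+1)^{-m}e^{h(x)}\le\prod_qx_q!\,\prod_e\frac{w_e^{x_e}}{x_e!}\le e^{h(x)}. \tag{4}$$

**Upper bound on $Z_F$.** Let $X=\{x\ge0:\|x\|_1=T,\ \|\partial x\|_\infty\le1\}$. This polytope contains the edge-count vector of every walk of length $T$ in $F$. A walk is determined by its first state and the order of the exits from each state. So (4) yields
$$Z_F(\theta)\le n(T+1)^m\exp\max_{x\in X}\big(h(x)+\theta\cdot(\Phi x-N)\big).$$
By the minimax theorem, for every $R>0$,
$$\min_{\theta\in[-R,R]^D}Z_F(\theta)\le n(T+1)^m\exp\max_{x\in X}\big(h(x)-R\|\Phi x-N\|_1\big). \tag{5}$$

**Lower bound on $W$.** Let $x'$ be an integer vector with all entries positive and $Ax'=Ay$. For each visited state $q\ne q_f$, let $e_q$ be the last edge by which $\pi$ leaves $q$. These edges form a tree directed toward $q_f$.

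At each state, order the outgoing edges with multiplicities $x'$, placing a copy of $e_q$ last when $q\neq q_f$. By the bijection behind the BEST theorem (van Aardenne-Ehrenfest and de Bruijn, 1951), every such choice lists the exits of a target walk with edge counts $x'$. At each state, at least a fraction $1/T$ of the orders qualify. So (4) gives
$$W\ge(T+1)^{-m-n}e^{h(x')}. \tag{6}$$

**Rounding.** Let $x\in X$ and $u=A(x-y)$. Then $\|u\|_\infty\le2+\|\Phi x-N\|_1$. Apply (F3) to the matrix $[A\mid-I]$ to write
$$(x-y,u)=\sum_i\lambda_i(g_i,u_i)$$
with at most $m$ terms. If $u_i\ne0$, the sign condition and integrality give $\lambda_i\le\|u\|_\infty$. Put
$$x'=y+\sum_{i:\,u_i=0}(\lceil\lambda_i\rceil-1)\,g_i .$$
Then $x'$ is integral, $Ax'=Ay$, and $\|x-x'\|_\infty\le m\Delta\,(2+\|\Phi x-N\|_1)$.

Each $g_i$ enters $x'$ with a coefficient in $[0,\lambda_i)$. Hence $x'_e\ge y_e\ge1$ if $x_e\ge y_e$, and $x'_e>x_e\ge0$ otherwise. So (6) applies to $x'$.

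For $t,t'\in[0,T]$ we have $|t\log t-t'\log t'|\le1+(1+\log T)|t-t'|$. Consequently
$$h(x)\le h(x')+R_0\,(1+\|\Phi x-N\|_1)$$
for some $R_0=\mathrm{poly}(s)$. When $R\ge R_0$, the maximum in (5) is therefore at most $R_0+\log W+(m+n)\log(T+1)$. Any integer $R\ge R_0+\log n+(2m+n)\log(T+1)$ proves the lemma. ∎

### C.4 Proof of Theorem 3.3

Let $\widehat G$ have $\hat n$ states. For a component $C$, let $Z_C$ refer to the edges inside $C$, and put $S_C(\theta)=e^{\theta\cdot N}Z_C(\theta)$. This is the sum of the entries of the $T$th power of the tilted matrix of $C$. It is a convex function of $\theta$.

Call a nonempty set $B$ of at most $D+1$ components **realized** if the lift of some target walk visits all of them. We can list the realized sets in polynomial time. For each candidate $B$, apply (F1) to $\widehat G$ augmented with $|B|$ bits that record the visits.

**One tilt for each realized set.** For realized $B$, consider the convex function
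$$g_B(\theta)=\log\Big(2^{-bT}+\sum_{C\in B}Z_C(\theta)\Big).$$
By Lemma 3.1, some target walk has an edge set $F$ that contains the projections of all edges inside the components in $B$. A walk in $\widehat G$ is determined by its first state and its projection, so $\sum_{C\in B}Z_C\le\hat nZ_F$. Also $2^{-bT}\le W$. Lemma 3.2 now gives
$$\min_{[-R,R]^D}g_B\le\log W+R+\log(\hat n+1).$$

We evaluate $g_B$ by repeated squaring in floating point. All entries are nonnegative, so polynomially many guard digits suffice. By (F2), we find a rational $\theta\in[-R,R]^D$ whose value is within $1$ of the minimum. Then we choose a rational $\gamma$ with
$$g_B(\theta)+1\le\gamma T-\theta\cdot N\le g_B(\theta)+2$$
and set $\theta_B=\theta-\gamma(1,\dots,1)$. Since $S_C(\theta_B)=e^{\theta\cdot N-\gamma T}Z_C(\theta)$, we obtain
$$S_C(\theta_B)\le e^{-1}\ \ (C\in B),\qquad-\theta_B\cdot N\le\log W+\mathrm{poly}(s),\qquad\|\theta_B\|_\infty\le\mathrm{poly}(s). \tag{7}$$
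The last bound uses $|\theta\cdot N|\le RT$ and $|g_B(\theta)|\le T\,\mathrm{poly}(s)$. The latter follows from $g_B\ge-bT\log2$ and $W\le(m2^b)^T$.

**Polytopes of tilts.** For each component $C$, let
$$Y_C=\operatorname{conv}\{\theta_B: B\text{ is realized and }C\in B\}.$$
For a target walk $\pi$, let $Y_\pi$ be the intersection of the $Y_C$ over the components visited by its lift. Any nonempty set $B$ of at most $D+1$ of these components is realized, so the corresponding polytopes share the point $\theta_B$. By Helly's theorem, $Y_\pi\ne\emptyset$.

**Inclusion–exclusion.** Describe each nonempty $Y_C$ by linear equations and inequalities, and form the arrangement of all the hyperplanes involved. Since $D$ is fixed, there are polynomially many hyperplanes and polynomially many relatively open faces $\sigma$. In polynomial time we can list the faces, their dimensions, and a rational point $\theta_\sigma$ in each.

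Every $Y_C$ is a union of faces, and hence so is every $Y_\pi$. Euler's relation for a subdivided nonempty polytope gives
$$\sum_{\sigma\subseteq Y_\pi}(-1)^{\dim\sigma}=1. \tag{8}$$
Let $G_\sigma$ be the subgraph induced by the components $C$ with $\sigma\subseteq Y_C$. The lift of $\pi$ stays in $G_\sigma$ exactly when $\sigma\subseteq Y_\pi$. Multiplying (8) by $w(\pi)$ and summing over target walks gives
$$W=\sum_\sigma(-1)^{\dim\sigma}W_\sigma .$$
We discard the faces whose $G_\sigma$ misses the initial state, since they contribute zero. This proves item 1.

Each remaining $\theta_\sigma$ is a convex combination of points $\theta_B$, so (7) gives item 2. If $C$ is a component of $G_\sigma$, then $\theta_\sigma\in Y_C$, and convexity gives $S_C(\theta_\sigma)\le e^{-1}$. So the tilted matrix of $C$ has spectral radius at most $e^{-1/T}$. The tilted matrix of $G_\sigma$ is block triangular with these diagonal blocks, which proves item 3. ∎

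### C.5 Proof of Theorem 3.5

Apply App. C.1 and Theorem 3.3, and consider one term $(G_i,\theta_i)$. Let $M(z)$ be the matrix of $G_i$ with edge weights $w_ee^{\theta_i\cdot\phi(e)}z^{\phi(e)}$. On the unit torus its spectral radius is at most $e^{-1/T}$. Hence $g(z)=\det(I-M(z))$ satisfies
$$|g(z)|\ge(1-e^{-1/T})^{\hat n}\ge(2T)^{-\hat n}.$$

Sum the entries of $(I-M(z))^{-1}$ that lead from the initial state to copies of $q_f$. The result is $f(z)/g(z)$, where $f$ is a sum of cofactors. Both polynomials have degree at most $\hat n$ and coefficients bounded by $2^{\mathrm{poly}(s)}$. To compute them, find the untilted polynomials exactly by interpolation and then rescale the variables.

The Neumann series converges absolutely on the torus. So $W_i=e^{-\theta_i\cdot N}I_i$, where $I_i$ is the integral (2). Lemma 3.4, with its size parameter enlarged to $p+\mathrm{poly}(s)$, computes $I_i$ to additive error $2^{-p-\mathrm{poly}(s)}$.

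There are $\mathrm{poly}(s)$ terms, $|I_i|\le2^{\mathrm{poly}(s)}$, and $e^{-\theta_i\cdot N}\le2^{\mathrm{poly}(s)}W$. Evaluating $\sum_i\varepsilon_ie^{-\theta_i\cdot N}I_i$ with $p+\mathrm{poly}(s)$ significant digits therefore gives error at most $2^{-p}W$. ∎

### C.6 Proof of Lemma 4.1

At most $T$ edges of a target walk have a nonzero label, so each coordinate of $\chi(\pi)$ lies in $[0,sT]$. We draw the coordinates in turn. Let $F(a)$ be the probability that $\chi_j(\pi)\le a$, given the earlier coordinates.

Append $\chi_1,\dots,\chi_j$ to the labels. Add a new sink, reached from the old one by a zero-label edge of weight $1$. Give it a loop of weight $1$ that increments only the last coordinate. Prescribing the total $a$ in that coordinate now counts each walk with $\chi_j\le a$ exactly once. So $F(a)$ is a ratio of two weights covered by Theorem 3.5, the denominator being the case $a=sT$. It can therefore be computed to error $2^{-p}$ in time $\mathrm{poly}(s,p)$.

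Take $u$ uniform in $[0,1)$ and find the least $a$ with $u<F(a)$ by binary search. In each comparison, reveal $p$ digits of $u$ and compute $F(a)$ to error $2^{-p}$, increasing $p$ until the outcome is certain. The result has exactly the required law.

A comparison is undecided at precision $p$ only if $u$ lies within $2^{2-p}$ of one of the $sT+1$ values of $F$. This has probability at most $(sT+1)2^{3-p}$. Since $\log T\le\mathrm{poly}(s)$, the expected time is $\mathrm{poly}(s)$. ∎

### C.7 Proof of Theorem 4.2

**Splitting.** Take two copies of the graph, and add one coordinate to the labels. On an edge $e$, this coordinate is $\|\phi(e)\|_1$ in the first copy and $0$ in the second. For each edge $e$ and each integer $0\le i<\|\phi(e)\|_1$, add a *bridge* with weight $w_e$ and label $(\phi(e),i)$. It leads from the tail of $e$ in the first copy to the head of $e$ in the second.

Consider the walks from $q$ in the first copy to $q'$ in the second with label $(N,\lfloor\|N\|_1/2\rfloor)$. They correspond bijectively, with equal weights, to the factorizations (3). Let $\chi$ record $\phi$ on the first copy and, in one more coordinate, the index of $e$ on each bridge. Lemma 4.1 then draws $(\phi(\alpha),e)$ exactly.

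Given this pair, $\alpha$ and $\beta$ are independent random walks with prescribed endpoints and labels, because weights multiply. So the recursion is correct provided its base case is.

**Number of splits.** Let $c=\mathrm{poly}(s)$ bound the expected time of one split, including all bookkeeping and locating table entries for its two subcalls. This bound need not depend on $\tau$. Set $\tau=sc$.

By (3), each subcall has at most half the norm of its parent. So there are at most $2T/\tau$ splits. Every target walk satisfies $T\le s|\pi|$. The splits therefore take total expected time at most $2T/s\le2\,\mathbb E|\pi|$.

**Tables.** Let $M_v$ be the weight matrix of the edges with label $v$. The matrices $W(N')=(W_{qq'}(N'))$ satisfy
$$W(N')=(I-M_0)^{-1}\Big(\mathbf 1\{N'=0\}\,I+\sum_{v\ne0}M_v\,W(N'-v)\Big),$$
where $W$ vanishes outside $\mathbb N_0^D$. We compute them exactly for all $\|N'\|_1\le\tau$ in time $\mathrm{poly}(s)$.

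Suppose the walk is at $q$, with destination $q'$ and remaining label $N'$. It takes the edge $e\colon q\to u$ with probability
$$w_e\,W_{uq'}(N'-\phi(e))\,/\,W_{qq'}(N'),$$
and it stops with probability $\mathbf 1\{q=q',N'=0\}/W_{qq'}(N')$. These probabilities telescope to the required law.

For each triple $(q,q',N')$ of positive weight, build an alias table (Vose, 1991) whose size is a power of two. Store with each outcome a pointer to the next table. A step selects a uniform cell and compares a uniform real, digit by digit, with the rational threshold in that cell. The comparison reads two digits on average. We store the first $\mathrm{poly}(s)$ digits of every threshold, so that computing later digits on demand has expected cost $O(1)$. Each step thus takes expected time bounded by an absolute constant, and there are $O(|\pi|+1)$ steps. ∎

### C.8 Proof of Theorem 4.3

**The corpus graph.** Add a state $o$ to the PFA, serving as both source and sink. Turn the initial weights into edges $o\to q$ and the final weights into *end edges* $q\to o$. Label every edge by its event vector, followed by a coordinate that is $1$ on end edges and $0$ elsewhere. Delete the edges of weight zero and the states from which no end edge is reachable. If $o$ is deleted, the probability is zero.

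The non-end edges form a substochastic matrix in which every state can reach a row with sum below $1$. That matrix has spectral radius below $1$, so we have a counting graph of dimension $d+1$. Its walks from $o$ to $o$ with label $(N,K)$ are exactly the corpora with $|P|_\phi=N$. Their weights are the corpus probabilities, and they have at most $2L$ edges. Theorems 3.5 and 4.2 give (a) and (c).

**Queries.** We maintain a set of *cut points* $k$ at which the total count of $\pi_1,\dots,\pi_k$ has been drawn. Initially these are $0$ and $K$. Given everything drawn so far, the unrevealed blocks between consecutive cut points are independent constrained corpora.

To cut a block after its $j$th path, take two copies of the corpus graph. Add bridges that copy the end edges and lead from the first copy into the second. Add a coordinate that counts the bridges and the end edges of the first copy, with target $j$. Let $\chi$ record the events on the first copy and on the bridges. Lemma 4.1 then draws the count of the first $j$ paths.

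To answer a query $k$, insert the cut points $k-1$ and $k$ if they are absent. Draw $\pi_k$ by (c) with $K=1$ and store it, unless it is already stored. A binary trie finds neighboring cut points in time $\mathrm{poly}(s)$. Every draw uses the exact conditional law given the earlier draws, which proves (b).

**Inequalities.** Suppose coordinate $j$ must be at least $N_j\ge1$. Take two copies of the graph and set coordinate $j$ to zero in the second. For every edge $e$ and every $1\le i\le\phi_j(e)$, add a bridge that copies $e$ with coordinate $j$ replaced by $i$. The walks from the first copy to the second with total $N_j$ correspond bijectively to the original walks with total at least $N_j$. The bridge marks the edge at which $N_j$ is first reached. End edges keep their nonzero labels, so this is still a counting graph. If $N_j=0$, we drop the coordinate.

If coordinate $j$ must be at most $N_j$, add a sink with a slack loop as in App. C.6. This gives (a). For (c), first draw the number of slack steps by Lemma 4.1, and then impose the resulting equality. At most $d$ such modifications are made, so the size stays polynomial. ∎

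### C.9 Proof of Proposition 4.4

For case 1, let the PFA walk randomly on a directed graph, starting and stopping at every vertex with positive probability. Count the visits to each vertex. The target $(1,\dots,1)$ has positive probability exactly when the graph has a Hamiltonian path.

For the other claims, take a Subset Sum instance with items $x_1,\dots,x_n\le t$ and target $t$. In case 2, use a chain whose $i$th step has event value $0$ or $x_i$. In case 3, use the rules $S\to X_1\cdots X_n$ and $X_i\to\epsilon\mid\mathtt a^{x_i}$, with the powers generated by doubling rules.

For the last claim, let $B=\lceil\sqrt t\,\rceil$ and write $x_i=u_i+Bv_i$ with $0\le u_i<B$. Use the rules $X_i\to\#\mid\mathtt a^{u_i}\mathtt b^{v_i}\#$. A subset sums to $t$ exactly when its counts of $\mathtt a$ and $\mathtt b$ equal
$$\big((t\bmod B)+cB,\ \lfloor t/B\rfloor-c\big)\qquad\text{for some }0\le c\le n .$$
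The corresponding strings have length $O(n\sqrt t)$. Run the supposed sampler for each $c$ with a time limit, and verify the subset that its output encodes. This solves Subset Sum with bounded error in time $\sqrt t\cdot\mathrm{poly}(n,\log t)$. By the reduction of Abboud et al. (2019), an algorithm with running time $t^{1-\varepsilon}2^{o(n)}$, for fixed $\varepsilon>0$, refutes SETH, and a randomized one refutes randomized SETH. ∎

## D Quadrature on the Torus

For $x\in(0,1)^k$ and $0<\kappa\le1$, define the polydisc
$$\mathbb D(x,\kappa)=\{z\in\mathbb C^k:|z_j-x_j|<\kappa\min(x_j,1-x_j)\text{ for all }j\}.$$
A **chart** is a map $\psi\colon(0,1)^k\to(0,1)^k$ of the form $\psi_j(x)=(1-x_j)a_j+x_jb_j$. Here $0\le a_j<b_j\le1$ are real-analytic functions of $x_1,\dots,x_{j-1}$. A chart is injective, and its Jacobian determinant is $\prod_j(b_j-a_j)\le1$.

**Lemma D.1 (Charts).** *Fix $k$. Let $g\in\mathbb Z[u_1,\dots,u_k]$ be nonzero, with degree and coefficient bit length at most $s$. One can list, in polynomial time, $\mathrm{poly}(s)$ charts whose images are disjoint, avoid the zeros of $g$, and cover $(0,1)^k$ up to a null set. Moreover, for every $p\ge1$ there is $\kappa=1/\mathrm{poly}(s,p)$ such that the following hold for every chart and every $x\in[2^{-p},1-2^{-p}]^k$.*

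1. *The functions $a_j,b_j$ extend holomorphically to $\mathbb D(x,\kappa)$. There they are bounded by $2^{\mathrm{poly}(s,p)}$, and $|g\circ\psi|\ge2^{-\mathrm{poly}(s,p)}$.*
2. *For rational $x$, the values $a_j,b_j$ can be computed to error $2^{-p}$ in polynomial time.*

*Proof.* We use induction on $k$. The case $k=0$ is trivial.

**Projection.** Write $u=(u',y)$ and $g_1=y(y-1)g$. Let $g_1$ have degree $\nu$ in $y$, leading coefficient $c(u')$, and roots $\alpha_1,\dots,\alpha_\nu$. Put
$$h_0=\operatorname{Res}_v\big(g_1(u',v),\,g_1(u',2y-v)\big)=c^{2\nu}\prod_{i,j}(2y-\alpha_i-\alpha_j),$$
$$h=h_0/\gcd(h_0,\partial_yh_0),\qquad g^\flat=c\cdot\operatorname{lc}_y(h)\cdot\operatorname{disc}_y(h).$$
The polynomial $g^\flat\in\mathbb Z[u']$ is nonzero. Since $k$ is fixed, all these polynomials have size $\mathrm{poly}(s)$ and are computable in polynomial time.

Wherever $g^\flat\neq0$, the roots of $h(u',\cdot)$ are simple, and they are exactly the distinct midpoints $(\alpha_i+\alpha_j)/2$. They include $0$, $1$ and the roots of $g(u',\cdot)$. For real $u'$ they also include the real parts of the roots of $g(u',\cdot)$.

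Apply the induction hypothesis to $g^\flat$, and let $\psi'$ be one of its charts. As $x'$ ranges over $(0,1)^{k-1}$, the real roots of $h(\psi'(x'),\cdot)$ are analytic and keep their number and order. Extend $\psi'$ once for each pair $a<b$ of consecutive real roots in $[0,1]$, taking $a_k=a$ and $b_k=b$. The resulting charts have the required images.

**Root differences are nearly constant.** Fix $x=(x',x_k)$, and let $\kappa'$ come from the induction hypothesis. After composition with $\psi'$, each of the three factors of $g^\flat$ has modulus at most $2^{\mathrm{poly}(s,p)}$ on $\mathbb D(x',\kappa')$. Their product has modulus at least $2^{-\mathrm{poly}(s,p)}$, so each factor has such a lower bound too.

The roots of $h$ are therefore holomorphic on this polydisc. Cauchy's root bound and the product formula for the discriminant give $\Lambda=\mathrm{poly}(s,p)\ge1$ with two properties. Every root has modulus at most $e^\Lambda$, and every difference $\delta$ of two distinct roots satisfies $e^{-\Lambda}\le|\delta|\le e^\Lambda$.

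Set $\kappa=\kappa'/(50\Lambda)$. The function $\log(\delta(z')/\delta(x'))$ vanishes at $x'$ and has real part at most $2\Lambda$. The Borel–Carathéodory inequality, applied on complex lines through $x'$, bounds its modulus by $4/49$ on $\mathbb D(x',\kappa)$. Hence
$$|\delta(z')/\delta(x')-1|\le1/8\qquad\text{on }\mathbb D(x',\kappa). \tag{9}$$

**Lower bound on $g\circ\psi$.** We have $g\circ\psi=(c\circ\psi')\prod_\alpha(\psi_k-\alpha)$, where each $\alpha$ is one of the holomorphic roots of $h$. The multiplicities are constant by continuity. Write
$$\psi_k-\alpha=(1-z_k)(a-\alpha)+z_k(b-\alpha). \tag{10}$$

At $z=x$, the number $\operatorname{Re}\alpha$ is a real root of $h$, so it does not lie in $(a,b)$. The two terms of (10) therefore lie in a common closed quadrant. Let $S$ be the sum of their moduli at $x$. Then $|\psi_k-\alpha|\ge S/\sqrt2$ at $x$, and $S\ge2^{-p}(b-a)\ge2^{-p}e^{-\Lambda}$.

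On $\mathbb D(x,\kappa)$, each term of (10) either vanishes identically or, by (9), changes by a relative amount of at most $(9/8)^2-1<0.3$. So $|\psi_k-\alpha|\ge S/3$ throughout. This proves item 1.

**Evaluation.** Compute $\psi'(x')$ to $\mathrm{poly}(s,p)$ digits by induction, and approximate the roots of $h$ in polynomial time (Pan, 2002). The bounds on the leading coefficient and on root separation show that only $\mathrm{poly}(s,p)$ digits are lost. A nonreal root has imaginary part at least $e^{-\Lambda}/2$ in modulus, so the real roots and their order can be recognized. This proves item 2. Doing the same at $x'=(\frac12,\dots,\frac12)$ lists the charts. ∎

**Proof of Lemma 3.4.** Assume that $N_1$ is the largest entry of $N$. Substitute $u_1=N\cdot t/N_1$ and $u_j=t_j$ for $j\ge2$. The integrand is $1$-periodic in $t_1$, so we may still integrate over $u\in[0,1]^D$. The oscillating factor becomes $e^{-2\pi\mathrm iN_1u_1}$.

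Write $f/g=f\bar g/|g|^2$. As functions of $u$, the numerator and denominator are sums of $\mathrm{poly}(s)$ exponentials with frequencies $O(s)$. Replace both by Taylor polynomials of degree $\mathrm{poly}(s)$, round the coefficients, and clear denominators. This gives $\tilde f\in\mathbb Z[\mathrm i][u]$ and $\tilde g\in\mathbb Z[u]$ of polynomial size. On the cube, $\tilde f/\tilde g$ is within $2^{-s-2}$ of $f/g$ and is bounded by $2^{\mathrm{poly}(s)}$.

Apply Lemma D.1 to $\tilde g$. It remains to compute, for each chart,
$$\int_{(0,1)^D}F(x)\,e^{-2\pi\mathrm iN_1\psi_1(x_1)}\,dx,\qquad F=\frac{\tilde f\circ\psi}{\tilde g\circ\psi}\prod_j(b_j-a_j).$$
The function $\psi_1$ is affine. On the real cube $|F|\le2^{\mathrm{poly}(s)}$. So for a suitable $p=\mathrm{poly}(s)$, restricting these integrals to $[2^{-p},1-2^{-p}]^D$ changes their sum by at most $2^{-s-2}$.

Cut each coordinate range dyadically toward both endpoints, and cut each dyadic interval into $\lceil2^{D+2}/\kappa\rceil$ equal parts. This produces $\mathrm{poly}(s)$ boxes. Rescale one of them to $[-1,1]^D$. By item 1 of Lemma D.1, $F$ is then holomorphic and bounded by $2^{\mathrm{poly}(s)}$ on the polydisc of radius $2^{D+1}$. Its Taylor polynomial of degree $\nu$ in each variable has error at most $2^{\mathrm{poly}(s)-(D+1)\nu}$ on $[-1,1]^D$.

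Interpolation on an equispaced grid of $(\nu+1)^D$ points has Lebesgue constant at most $2^{D\nu}$. The interpolant of $F$ therefore has error at most $2^{\mathrm{poly}(s)-\nu}$, and a degree $\nu=\mathrm{poly}(s)$ suffices. Item 2 of Lemma D.1, applied with a larger $p$, supplies the grid values to the required precision.

Finally, we integrate the interpolant against the oscillating factor term by term. This needs only the integrals $\int_{-1}^1x^je^{\mathrm i\omega x}\,dx$ for $j\le\nu$ and real $|\omega|\le2^{\mathrm{poly}(s)}$. For $|\omega|\le2$ we use the power series, and for $|\omega|\ge1$ the closed form from integration by parts. Either gives $\mathrm{poly}(s)$ digits in polynomial time. ∎
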